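# Vocabulary size limits concentration in log-linear query embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a search query can locate the product that generated it. In the AttEST model of Dippel et al., a query consists of $k$ trigrams drawn from noisy softmax distributions over $m$ vectors in $\mathbb R^d$, and attention lowers the variance of their average. We find the limit of this improvement when the vocabulary, the positional parameters and the estimator are all optimized.

For a Gaussian product vector and independent draws from one softmax, we prove that the posterior precision gained per trigram never increases with query length. Consequently the mean squared error per coordinate is at least $1/(1+k(m^{2/d}-1))$, for every vocabulary and all $d,m,k$. For AttEST itself we prove the lower bound $(1-o(1))\,d/(d+2k\log(m/d))$, provided that $m\ge d^{1+\Omega(1)}$ and that $m$ and the ratios between spread parameters are at most $\exp(d^{o(1)})$. For $k\le d(m/d)^{o(1)}$, a noiseless model with a Gaussian vocabulary attains this bound, including the constant 2, by pooling its distinct trigrams.

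## 1 Introduction

Many text embeddings are weighted averages of token vectors. A standard justification is that tokens are emitted by a log-linear model around a latent vector, which the average then estimates [2, 3]. Dippel, Kiezun, Mehta, Sundaram, Thirumalai and Varma [12] develop this view for product search. In their model, AttEST, the latent vector is a product and the tokens are the trigrams of a query. They explain attention as inverse-variance weighting. If the variance of a trigram is proportional to its position, the weighted average of $k$ trigrams has variance of order $1/\log k$, while the plain average has constant variance.

How much further can the error be reduced? One could replace attention by a deeper network. One could also hope for a better language, with carefully placed trigram vectors and sharper emission distributions.

Counting leaves a great deal of room. There are $m^k$ queries, so rate-distortion theory only forbids an error below roughly $m^{-2k/d}$. Fisher information does not settle the question either, since scaling up the trigram vectors makes its average arbitrarily large. Very small errors are in fact possible just outside the model. A shopper who repeatedly picks a random attribute, such as screen size, and states its value precisely will soon identify the product almost exactly. We show that a single softmax cannot behave in this way, whatever its vocabulary.

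**Our results** We first study a Gaussian form of the model, in which the product is a standard normal vector and all trigrams come from one softmax. There the inverse-variance rule turns out to be a ceiling for all estimators: $k$ trigrams add at most $k$ times the posterior precision that one trigram adds (Theorem 1). The exponential of the mutual information obeys the same law (Theorem 2). This gives a non-asymptotic error bound that depends only on $d$, $m$ and $k$, and bounds on the expected point-wise mutual information (PMI) of related queries (Corollary 1).

We then treat AttEST, with its spherical prior, uniform noise and position-dependent spreads. Under the growth conditions in the abstract, every vocabulary and estimator has error at least $(1-o(1))\,d/(d+2k\log(m/d))$ (Theorem 3). For $k\le d(m/d)^{o(1)}$ this is the exact asymptotic optimum (Theorem 4 and Corollary 2). Finally, we formalize the shopper above as a mixture of softmaxes. It beats the bound for the Gaussian form by a factor polynomial in $d$ (Proposition 1).

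**Related work** The analysis in [12] compares linear estimators under a given variance profile. Lower bounds for general estimators usually come from the van Trees inequality and its weighted forms [7, 14], or from its entropic forms [13, 1]. The standard versions depend on the average Fisher information, which is unbounded over vocabularies. Lee and Courtade [16] obtain a bound that is uniform over generalized linear models, but assume that the cumulant function has bounded second derivative. Barnes, Han and Özgür [5] and Barnes and Özgür [6] bound the Fisher information of an $m$-valued message by a multiple of $\log m$. They assume that the message is computed from a sample with sub-Gaussian score. We need no assumption on the trigram vectors.

The closest inequality we know is the inverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [4]. Applied to the posterior of one trigram, it gives $\mathbb E\log\det(\mathrm{Id}+H)\le 2\log m$, where $H$ is the Fisher matrix. This constrains the classical limit $k\to\infty$ for a fixed vocabulary, whereas our bounds hold at every $k$. Theorem 2 is also a counterpart of Costa's entropy power inequality [9]. Costa allows any input to a Gaussian channel, while we allow any softmax channel with a Gaussian input. Work on the softmax bottleneck [17, 18] concerns a different limitation, namely which distributions a softmax can represent.

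Our tools are classical: weighted van Trees inequalities, Stein kernels [10], Hörmander's $L^2$ method as used in [8], and the I-MMSE formula [15]. The new step is to take the weights from the posterior of a short query and use them against a long one. The truncation in our upper bound is the usual one for the random energy model [11].

## 2 Numerical results

We run no experiments, but Theorem 1 has no hidden constants and can be evaluated at practical sizes. Table 1 compares it with the rate-distortion bound $\binom{m+k-1}{k}^{-2/d}$, which counts bags of trigrams. The first column uses $k=50$, the maximum query length in [12].

**Table 1.** Lower bounds on the fraction of the product's variance that any estimator leaves unexplained, in the Gaussian form with $d=300$ and $m=30{,}000$. Entries are rounded down.

| Bound | $k=50$ | $k=200$ | $k=1000$ |
|---|---|---|---|
| Counting | $0.086$ | $3.3\cdot10^{-4}$ | $1.6\cdot10^{-13}$ |
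| Theorem 1 | $\mathbf{0.219}$ | $\mathbf{0.065}$ | $\mathbf{0.013}$ |

## 3 Model and Theoretical Results

A *vocabulary* is any list $t_1,\dots,t_m\in\mathbb R^d$. In AttEST, the product $p$ is uniform on the unit sphere. Given $p$, the query $q=(J_1,\dots,J_k)$ has independent entries with
$$
\Pr[J_i=j\mid p]=\alpha_i\,\frac{\exp(\beta_i\langle t_j,p\rangle)}{\sum_{l}\exp(\beta_i\langle t_l,p\rangle)}+\frac{1-\alpha_i}{m}. \tag{1}
$$
Here $\alpha_i\in[0,1]$ is the mixture parameter and $\beta_i>0$ is the spread. In [12] the vocabulary is isotropic and $\alpha_i>1/2$. Our lower bounds need neither condition. An estimator is any function of the query, and it may depend on the vocabulary and all parameters.

In the *Gaussian form* of the model, the product is $x\sim\mathcal N(0,\mathrm{Id}_d)$. Given $x$, the trigrams are independent with common law
$$
\pi_j(x)=\exp\big(\langle t_j,x\rangle+b_j-F(x)\big),\qquad F(x)=\log\sum_{l}e^{\langle t_l,x\rangle+b_l}, \tag{2}
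$$
where the biases $b_j$ are arbitrary. For a query $q$ of length $k$ in this form, write
$$
D_k=\tfrac1d\,\mathbb E\big\|x-\mathbb E[x\mid q]\big\|^2,\qquad I_k=I(x;q).
$$
Logarithms are natural. Full proofs of the theorems are in Appendix A.

### 3.1 Precision of a query

The prior has precision 1, so $1/D_k-1$ is the precision contributed by the query.

**Theorem 1.** *In the Gaussian form, for every vocabulary, all biases and all $1\le n\le k$,*
$$
\frac{1/D_k-1}{k}\le\frac{1/D_n-1}{n}.
$$
*In particular,*
$$
D_k\ \ge\ \frac1{1+k\,(m^{2/d}-1)}.
$$

*Proof sketch.* The matrix $H=\nabla^2F$ plays two roles. It is the Fisher matrix of one trigram. It is also the curvature that a trigram adds to the negative log-posterior, whichever trigram is observed. Bochner's identity gives vector fields for the $n$-trigram posterior whose energy with respect to this curvature is at most the posterior variance. The remaining $k-n$ trigrams therefore have little Fisher information along these fields, however large $H$ is. A van Trees inequality along the fields completes the argument. ∎

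If trigrams are replaced by observations of $x$ in Gaussian noise, the first inequality is an equality. That is the usual rule that inverse variances add.

### 3.2 Mutual information and PMI

**Theorem 2.** *In the Gaussian form, for every vocabulary, all biases and all $1\le n\le k$,*
$$
\frac{e^{2I_k/d}-1}{k}\le\frac{e^{2I_n/d}-1}{n}.
$$
*In particular, $I_k\le\frac d2\log\big(1+k(m^{2/d}-1)\big)$.*

The loss function of [12] is derived from the mutual information between related queries, which is their expected PMI. Theorem 2 bounds this quantity on both sides.

**Corollary 1.** *In the Gaussian form, let $q,q'$ be queries of length $k$ drawn independently from the same product, and let $N=e^{2I_k/d}$. Then*
$$
\frac d2\log\frac{N^2}{2N-1}\ \le\ \mathbb E\,\mathrm{PMI}(q,q')\ \le\ \frac d2\log\big(1+k(m^{2/d}-1)\big).
$$

*Proof.* The upper bound follows from $I(q;q')\le I_k$. Conditional independence gives $I(q;q')=2I_k-I_{2k}$, and Theorem 2 gives $e^{2I_{2k}/d}\le 2N-1$. ∎

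### 3.3 Lower bound for AttEST

We now let $d\to\infty$ and assume, for a fixed $c>0$, that
$$
m\ge d^{1+c},\qquad \log m\le d^{o(1)},\qquad \log\frac{\max_i\beta_i}{\min_i\beta_i}\le d^{o(1)}. \tag{3}
$$
This allows polynomial and quasi-polynomial vocabularies, and spreads that vary over a quasi-polynomial range.

**Theorem 3.** *Assume (3). For every vocabulary, every length $k$, all $\alpha_i\in[0,1]$ and every estimator $\hat p$ in the model (1),*
$$
\mathbb E\|\hat p-p\|^2\ \ge\ (1-o(1))\,\frac{d}{d+2\log(m/d)\sum_{i=1}^k\alpha_i}.
$$
*The $o(1)$ term depends only on $c$ and the rates in (3).*

*Proof sketch.* The posterior on the sphere is not log-concave, and different positions have different Fisher matrices. We write $p=x/\|x\|$ with $x$ Gaussian and group together positions with nearly equal spread. For each group we draw a few auxiliary trigrams that are exactly log-linear in $x$. They reveal only $o(d)$ nats in total. Yet a multiple of their curvature dominates the Fisher matrix of the real query, up to a small radial term. We then use the vector fields of the auxiliary posterior. ∎

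The bound is convex in $\sum_i\alpha_i$. For a random length independent of $p$, such as the truncated Poisson length in [12], it therefore holds with that sum replaced by its expectation.

### 3.4 Pooling attains the bound

Let $\mathcal F$ be the set of positions whose trigram has not appeared earlier in the query, and let $s=\sum_{i=1}^k\alpha_i^2$.

**Theorem 4.** *Let $m$ satisfy (3), let $k\le d(m/d)^{o(1)}$ and $\alpha_i\in(1/2,1]$, and fix $\epsilon\in(0,1)$. Draw the vocabulary independently from $\mathcal N(0,\mathrm{Id}_d)$, and set every spread to $\beta=\sqrt{2(1-\epsilon)\log(m/d)}$. Then, on average over the vocabulary,*
$$
\hat p=\frac{\beta}{d+\beta^2s}\sum_{i\in\mathcal F}\alpha_i\,t_{J_i}
\qquad\text{satisfies}\qquad
\mathbb E\|\hat p-p\|^2\le(1+o(1))\,\frac d{d+\beta^2s}.
$$
*If also $\log d=o(\log m)$, the same holds with the sum taken over all positions.*

In the last case, $\hat p$ is a fixed multiple of an attention average with purely positional weights. Since $\alpha_i^2>\alpha_i/2$, Theorems 3 and 4 differ by a factor of at most $2/(1-\epsilon)+o(1)$. Taking $\alpha_i=1$ and letting $\epsilon\to0$ closes the gap.

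**Corollary 2.** *Let $m$ satisfy (3) and let $k\le d(m/d)^{o(1)}$. The infimum of $\mathbb E\|\hat p-p\|^2$ over vocabularies, mixture parameters, spreads obeying (3), and estimators is*
$$
(1+o(1))\,\frac d{d+2k\log(m/d)}.
$$

Thus, under (3), the error can tend to zero only if $k\log(m/d)/d\to\infty$.

### 3.5 Mixtures of softmaxes

The bound of Theorem 1 does not follow from independence and the size of the alphabet alone.

**Proposition 1.** *Let $x\sim\mathcal N(0,\mathrm{Id}_d)$ with $d\ge2$, and let $m=d^2$ and $k=\lceil2d\log d\rceil$. There is a uniform mixture of $d$ softmaxes, on $m$ tokens in total, for which $k$ independent draws give $D_k=O(d^{-2}\log d)$. Every single softmax on $m$ tokens has $D_k=\Omega(1/\log^2d)$.*

*Proof.* Let $c_1,\dots,c_d$ be the midpoints of $d$ equal subintervals of $[-2\sqrt{\log d},\,2\sqrt{\log d}]$. A token is a pair $(a,l)$. The coordinate $a$ is uniform, and $l$ is then drawn with probability proportional to $\exp(\lambda(c_lx_a-c_l^2/2))$.

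As $\lambda\to\infty$, this selects the midpoint nearest to $x_a$. By dominated convergence and the Gaussian tail bound, $\mathbb E(c_l-x_a)^2=O(d^{-2}\log d)$ for large enough $\lambda$. A given coordinate is never selected with probability at most $e^{-k/d}\le d^{-2}$, and in that case we estimate it by 0. This proves the first claim. The second is Theorem 1. ∎

Every likelihood in this example is log-concave. What it lacks is a curvature shared by all tokens.

## 4 Conclusion

Attention can compensate for weak positions in a query, but the log-linear model caps what any position can supply. In the regime (3), a trigram contributes on average at most $(2+o(1))\log(m/d)/d$ to the precision, and for short queries simple pooling can collect all of it.

Some questions remain. We do not know whether the condition on the ratio of spreads can be removed from Theorem 3, and our matching construction does not cover very long queries. We also keep the assumption of [12] that trigrams are conditionally independent. It would be interesting to find the corresponding limit for the overlapping trigrams of an actual string.

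## References

[1] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *ISIT*, 2019.

[2] S. Arora, Y. Li, Y. Liang, T. Ma, and A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.

[3] S. Arora, Y. Liang, and T. Ma. A simple but tough-to-beat baseline for sentence embeddings. *ICLR*, 2017.

[4] S. Artstein-Avidan, B. Klartag, C. Schütt, and E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 2012.

[5] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[6] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

[7] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Ann. Statist.*, 1987.

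[8] D. Cordero-Erausquelin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

[9] M. H. M. Costa. A new entropy power inequality. *IEEE Trans. Inf. Theory*, 1985.

[10] T. A. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[11] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[12] M. Dippel, A. Kiezun, T. Mehta, R. Sundaram, S. Thirumalai, and A. Varma. Attention improves concentration when learning node embeddings. arXiv:2006.06834, 2020.

[13] S. Y. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission*, 1979.

[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

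[15] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[16] K.-Y. Lee and T. A. Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492, 2020.

[17] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

[18] N. Zucchet, H. D. Lee, and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

## A Proofs

The subsections below follow the order of Section 3. We write $e_1,\dots,e_d$ for the standard basis. We use the Gaussian rate-distortion bound: for $x\sim\mathcal N(0,\mathrm{Id}_d)$ and any observation $W$,
$$
\tfrac1d\,\mathbb E\big\|x-\mathbb E[x\mid W]\big\|^2\ \ge\ e^{-2I(x;W)/d}. \tag{4}
$$

### A.1 Precision of a query

The first two lemmas are standard in substance [8, 10, 14]. We prove the forms that we need.

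**Lemma A.1 (Stein fields).** *Let $x$ have law $\mu=e^{-\psi}dx$ and mean $\bar x$, where $\psi$ is smooth and $\nabla^2\psi\succeq\mathrm{Id}$. There are vector fields $v_1,\dots,v_d\in L^2(\mu;\mathbb R^d)$ such that*
$$
\mathbb E\langle v_a,\nabla f\rangle=\mathbb E[(x_a-\bar x_a)f] \tag{5}
$$
*for all locally Lipschitz $f$ with $f,\nabla f\in L^2(\mu)$, and*
$$
\mathbb E\langle v_a,\nabla^2\psi\,v_a\rangle\ \le\ \operatorname{Var}(x_a)\ =\ \mathbb E\langle v_a,e_a\rangle. \tag{6}
$$

*Proof.* Let $\mathcal Lu=\operatorname{div}\nabla u-\langle\nabla\psi,\nabla u\rangle$. For $u\in C_c^\infty$, integration by parts gives $\mathbb E\langle\nabla u,\nabla f\rangle=-\mathbb E[f\mathcal Lu]$ and Bochner's identity
$$
\mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\langle\nabla u,\nabla^2\psi\,\nabla u\rangle.
$$

The space $\mathcal LC_c^\infty$ is dense among the mean-zero functions in $L^2(\mu)$. Indeed, if $g\in L^2(\mu)$ is orthogonal to it, then $\mathcal Lg=0$ weakly, and $g$ is smooth by elliptic regularity. Hence $\mathbb E\|\nabla(\zeta g)\|^2=\mathbb E[g^2\|\nabla\zeta\|^2]$ for all $\zeta\in C_c^\infty$. Taking $\zeta=1$ on larger and larger balls, with $\sup\|\nabla\zeta\|\to0$, shows that $g$ is constant.

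Choose $u_l\in C_c^\infty$ with $-\mathcal Lu_l\to x_a-\bar x_a$ in $L^2(\mu)$. Bochner's identity, applied to differences, shows that $\nabla u_l$ is Cauchy in the norm $(\mathbb E\langle v,\nabla^2\psi\,v\rangle)^{1/2}$. This norm dominates the $L^2(\mu)$ norm. The limit $v_a$ therefore satisfies (5) and the inequality in (6). The equality in (6) is (5) with $f=x_a$. ∎

**Lemma A.2 (Weighted van Trees inequality).** *Let $x$ and $v_a$ be as in Lemma A.1. Let either*

1. *$\phi(x)=x$ and $\chi=1$, or*
2. *$\phi(x)=x/\|x\|$, with $\chi$ a Lipschitz function whose support is compact and omits the origin.*

*Let $Z$ be an observation with likelihood $\ell_z(x)$. On the support of $\chi$, suppose that each $\ell_z$ is positive, smooth and bounded with bounded gradient. Suppose also that the score $\sigma=\nabla\log\ell_Z(x)$ has conditional mean zero and bounded conditional covariance $\Gamma(x)$ there. Put $U_a=\langle v_a,\nabla\chi\rangle-\chi\cdot(x_a-\bar x_a)$. Then every estimator $\hat\phi(Z)$ with finite mean squared error satisfies*
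$$
\sum_a\mathbb E[\chi\langle v_a,\nabla\phi_a\rangle]\le\Big(\mathbb E\|\hat\phi-\phi\|^2\Big)^{1/2}\Big(\sum_a\mathbb E\big[U_a^2+\chi^2\langle v_a,\Gamma v_a\rangle\big]\Big)^{1/2}. \tag{7}
$$

*Proof.* Apply (5) to $f=\chi\cdot(\hat\phi_a(z)-\phi_a)\,\ell_z$ and integrate over $z$. Each resulting term is absolutely integrable by Cauchy–Schwarz, so Fubini's theorem gives
$$
\mathbb E[\chi\langle v_a,\nabla\phi_a\rangle]=\mathbb E\big[(\hat\phi_a-\phi_a)\big(U_a+\chi\langle v_a,\sigma\rangle\big)\big].
$$
The variables $U_a$ and $\chi\langle v_a,\sigma\rangle$ are orthogonal because $\mathbb E[\sigma\mid x]=0$. Sum over $a$ and apply Cauchy–Schwarz. ∎

We prove Theorem 1 with Gaussian side information, which is needed for Theorem 2. For $u\ge1$, let $Y_u=(u-1)x+\sqrt{u-1}\,\xi$, where $\xi$ is an independent standard normal vector. Given $Y_u$, the product is Gaussian with covariance $\mathrm{Id}/u$. Define
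$$
D_k(u)=\tfrac1d\,\mathbb E\big\|x-\mathbb E[x\mid J_1,\dots,J_k,Y_u]\big\|^2,\qquad \eta_k(u)=\frac1{D_k(u)}-u\ \ge0.
$$

**Lemma A.3 (Comparison of lengths).** *Let $1\le n\le k$ and $\lambda=k/n$. If $1\le u\le u'\le\lambda u$, then $\eta_k(u')\le\lambda\,\eta_n(u)$.*

*Proof.* Condition on a value of $W=(J_1,\dots,J_n,Y_u)$. By (2), the posterior is $e^{-\psi}dx$ with
$$
\nabla^2\psi=u\,\mathrm{Id}+nH,\qquad H(x)=\nabla^2F(x)=\operatorname{Cov}_{j\sim\pi(x)}(t_j).
$$
Take its Stein fields, and let $dV$ be the trace of its covariance. By (6) and Cauchy–Schwarz,
$$
\sum_a\mathbb E\langle v_a,\nabla^2\psi\,v_a\rangle\le dV,\qquad \sum_a\mathbb E\|v_a\|^2\ge dV^2.
$$
In particular $0<V\le1/u$.

Let $Z$ consist of the remaining $k-n$ trigrams and, if $u'>u$, an observation $(u'-u)x+\sqrt{u'-u}\,\xi'$ with fresh Gaussian noise. The sum of the two Gaussian observations is sufficient for them and has the conditional law of $Y_{u'}$. So the Bayes error per coordinate from $(W,Z)$ is $D_k(u')$. The Fisher matrix of $Z$ is bounded and equals
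$$
\Gamma=(k-n)H+(u'-u)\mathrm{Id}=(\lambda-1)\nabla^2\psi-\gamma\,\mathrm{Id},\qquad\gamma=\lambda u-u'\ge0.
$$
Therefore $\sum_a\mathbb E\langle v_a,\Gamma v_a\rangle\le(\lambda-1)dV-\gamma dV^2$.

Apply case 1 of Lemma A.2. The left side of (7) is $dV$, and $\sum_a\mathbb EU_a^2=dV$. The conditional error per coordinate is thus at least $V/(\lambda-\gamma V)$. On $[0,1/u]$ the denominator is at least $u'/u\ge1$, and this function of $V$ is convex. Averaging over $W$ with Jensen's inequality gives
$$
\frac1{D_k(u')}\le\frac\lambda{D_n(u)}-\gamma,
$$
which is the claim. ∎

*Proof of Theorem 1.* Take $u=u'=1$ in Lemma A.3. For the second statement, take $n=1$ and use $D_1\ge m^{-2/d}$, which follows from (4) and $I_1\le\log m$. ∎

### A.2 Mutual information and PMI

*Proof of Theorem 2.* The I-MMSE formula [15] states that, for any input $x$ with finite second moment,
$$
I(x;Y_u)=\frac12\int_1^u\mathbb E\big\|x-\mathbb E[x\mid Y_w]\big\|^2\,dw.
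$$
Apply it with and without conditioning on a query $q$ of length $k$. By the chain rule,
$$
I_k-I(x;q\mid Y_u)=I(x;Y_u)-I(x;Y_u\mid q)=\frac d2\int_1^u\Big(\frac1w-D_k(w)\Big)dw.
$$
The query takes finitely many values, with probabilities that are Lipschitz in $x$. Hence its conditional law given $Y_u$ converges in $L^2$ to its conditional law given $x$. By continuity of entropy, $I(x;q\mid Y_u)\to0$ as $u\to\infty$. Thus
$$
\frac{2I_k}d=\int_1^\infty\Big(\frac1w-\frac1{w+\eta_k(w)}\Big)dw. \tag{8}
$$

Let $\lambda=k/n$ and split the integral at $\lambda$. For $w=\lambda u\ge\lambda$, Lemma A.3 gives $\eta_k(w)\le\lambda\eta_n(u)$. After this substitution, the integral over $[\lambda,\infty)$ is at most $2I_n/d$, by (8) for length $n$.

For $1\le w\le\lambda$, Lemma A.3 gives $\eta_k(w)\le\lambda\eta$, where $\eta=\eta_n(1)=1/D_n-1$. The integral over $[1,\lambda]$ is therefore at most
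$$
\int_1^\lambda\Big(\frac1w-\frac1{w+\lambda\eta}\Big)dw=\log\frac{1+\lambda\eta}{1+\eta}=\log\big(\lambda-(\lambda-1)D_n\big).
$$
By (4), $D_n\ge e^{-2I_n/d}$. Combining the two parts,
$$
e^{2I_k/d}\le e^{2I_n/d}\big(\lambda-(\lambda-1)D_n\big)\le\lambda\,e^{2I_n/d}-(\lambda-1).
$$
This is the first statement. The second follows from $I_1\le\log m$. ∎

### A.3 Lower bound for AttEST

Write $L=\log m$ and $M=m/d$. For $\theta>0$, let $\pi^\theta(x)$ be the distribution on $[m]$ proportional to $\exp(\theta\langle t_j,x\rangle)$, and let $H_\theta(x)=\theta^2\operatorname{Cov}_{j\sim\pi^\theta(x)}(t_j)$.

**Lemma A.4 (Changing the spread).** *For every vocabulary, every $x$ and all $\tau\ge0$,*
$$
H_{(1+\tau)\theta}(x)\preceq(1+\tau)^2m^\tau H_\theta(x),\qquad\langle x,H_\theta(x)x\rangle\le(L+2)^2.
$$

*Proof.* Write $\pi=\pi^\theta(x)$. Since $\sum_l\pi_l^{1+\tau}\ge m^{-\tau}$, we have
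$$
\pi^{(1+\tau)\theta}_j(x)=\frac{\pi_j^{1+\tau}}{\sum_l\pi_l^{1+\tau}}\le m^\tau\pi_j.
$$
A variance is the minimum of the second moments about all centers, so the first claim follows.

For the second, $\langle x,H_\theta x\rangle=\operatorname{Var}(\log\pi_J)$ with $J\sim\pi$. The variable $-\log\pi_J$ is nonnegative and exceeds $L+y$ with probability at most $e^{-y}$. Its second moment is therefore at most $L^2+2L+2$. ∎

*Proof of Theorem 3.* Let $K=\sum_i\alpha_i$. If $K=0$, the query is independent of $p$ and the error is at least 1. So assume $K>0$. Realize $p=x/\|x\|$ with $x\sim\mathcal N(0,\mathrm{Id}_d)$, and set
$$
\delta=L^{-2},\qquad n=\lceil d/L^3\rceil,\qquad P=\mathrm{Id}-pp^\top.
$$
Let $\chi$ be the piecewise linear function of $\|x\|/\sqrt d$ that is 1 on $[1-\delta,1+\delta]$ and 0 outside $[1-2\delta,1+2\delta]$. Then $\|\nabla\chi\|\le1/(\delta\sqrt d)$. By Chebyshev's inequality, $\Pr[\chi\ne1]\le2/(d\delta^2)=o(1)$.

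**Step 1: the Fisher matrix of the query.** The softmax part of position $i$ has score $\frac{\beta_i}{\|x\|}P(t_j-\bar t)$ with respect to $x$, where $\bar t$ is its mean trigram vector. In the mixture (1), the gradients of the softmax probabilities are multiplied by $\alpha_i$, and each probability is at least $\alpha_i$ times its softmax value. So the Fisher matrix of $q$ satisfies
$$
\Gamma(x)\preceq\sum_i\alpha_i\,P\,H_{\beta_i/\|x\|}(x)\,P.
$$

By (3), the positions can be split into $R=d^{o(1)}$ groups so that the spreads in group $r$ lie in an interval $[\beta^{(r)},(1+\delta)\beta^{(r)}]$. Let $\kappa_r$ be the sum of the $\alpha_i$ in group $r$, and put $\theta_r=\beta^{(r)}/((1+2\delta)\sqrt d)$. On the support of $\chi$, each position $i$ in group $r$ has $\beta_i/\|x\|=(1+\tau)\theta_r$ with $0\le\tau=O(\delta)$. Since $m^{O(\delta)}\to1$, Lemma A.4 gives, on this support,
$$
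\Gamma\preceq(1+o(1))\,PGP,\qquad\text{where } G=\sum_r\kappa_rH_{\theta_r}. \tag{9}
$$

**Step 2: auxiliary trigrams.** For each $r$, draw $n_r=\lceil n\kappa_r/K\rceil$ trigrams from $\pi^{\theta_r}(x)$. Given $x$, these are independent of each other and of $q$. Let $W$ record how often each trigram occurs in each group.

The total number of draws is $n'\in[n,n+R]$, so $n'=(1+o(1))n$. The variable $W$ takes at most $\binom{mR+n'-1}{n'}\le(2emR/n)^{n'}$ values. Since $\log(RL^3)=o(\log d)$ and $\log M\ge c\log d$, we get $I(x;W)\le(1+o(1))\,n\log M$. Put $\bar x=\mathbb E[x\mid W]$. By (4),
$$
\Delta:=d-\mathbb E\|x-\bar x\|^2\ \le\ 2I(x;W)\ \le\ (2+o(1))\,n\log M\ =\ O(d/L^2). \tag{10}
$$

Given $W$, the negative log-posterior of $x$ has Hessian $\mathrm{Id}+\sum_rn_rH_{\theta_r}\succeq\mathrm{Id}+\frac nKG$. Take its Stein fields $v_a$, which depend on $W$. From now on, expectations include $W$. Summing (6) over $a$ gives
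$$
\sum_a\mathbb E\|v_a\|^2+\frac nK\sum_a\mathbb E\langle v_a,Gv_a\rangle\ \le\ d-\Delta\ =\ \sum_a\mathbb E\langle v_a,e_a\rangle.
$$
In particular $\sum_a\mathbb E\|v_a\|^2\le d$. Expanding $\|v_a-e_a\|^2$, we also obtain
$$
\sum_a\mathbb E\|v_a-e_a\|^2+\frac nK\sum_a\mathbb E\langle v_a,Gv_a\rangle\ \le\ \Delta. \tag{11}
$$

**Step 3: the van Trees inequality.** Apply case 2 of Lemma A.2 with $Z=q$, for each value of $W$. After averaging over $W$ with Cauchy–Schwarz, (7) holds with unconditional expectations. We bound its three parts.

*The left side.* We have $\nabla p_a=Pe_a/\|x\|$. Hence $\sum_a\langle e_a,\nabla p_a\rangle=(d-1)/\|x\|$, and $\sum_a\|\nabla p_a\|^2\le2$ on the support of $\chi$. By (10) and (11),
$$
\sum_a\mathbb E[\chi\langle v_a,\nabla p_a\rangle]\ \ge\ \mathbb E\Big[\chi\,\frac{d-1}{\|x\|}\Big]-\sqrt{2\Delta}\ =\ (1-o(1))\sqrt d.
$$

*The prior term.* By the triangle inequality,
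$$
\Big(\sum_a\mathbb EU_a^2\Big)^{1/2}\le\frac1\delta+\sqrt d=(1+o(1))\sqrt d.
$$

*The Fisher term.* Write $Pv_a=v_a-\langle v_a,p\rangle p$. For the first piece, (10) and (11) give
$$
\sum_a\mathbb E\langle v_a,Gv_a\rangle\le K\Delta/n\le(2+o(1))K\log M.
$$
For the second piece, Lemma A.4 gives $\langle p,Gp\rangle=O(KL^2/d)$ on the support of $\chi$. Also, by (11),
$$
\sum_a\mathbb E\langle v_a,p\rangle^2\le2+2\Delta=O(d/L^2).
$$
The product of these two bounds is $O(K)$. By (9) and the triangle inequality for the seminorm defined by $G$,
$$
\sum_a\mathbb E[\chi^2\langle v_a,\Gamma v_a\rangle]\le(1+o(1))\Big(\sqrt{2K\log M}+O(\sqrt K)\Big)^2=(2+o(1))K\log M.
$$

Substituting the three bounds into (7) yields $\mathbb E\|\hat p-p\|^2\ge(1-o(1))\,d/(d+2K\log M)$. None of the $o(1)$ terms depends on the vocabulary, on $k$ or on the $\alpha_i$. ∎

### A.4 Pooling attains the bound

*Proof of Theorem 4.* Constants may depend on $c$ and $\epsilon$. We use $\log m=O(\log M)$, $k/d\le M^{o(1)}$ and $s\ge k/4$.

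Fix $p$ and write $t_j=g_jp+t_j^\perp$ with $t_j^\perp\perp p$. The $g_j$ are independent standard normals. The query depends on the vocabulary only through them. So the $t_j^\perp$ remain independent standard Gaussians on $p^\perp$ after conditioning on the $g_j$ and the query.

Put $Q=d+\beta^2s$ and $A=\sum_{i\in\mathcal F}\alpha_ig_{J_i}$. The trigrams at positions in $\mathcal F$ are distinct, so
$$
\mathbb E\|\hat p-p\|^2\le Q^{-2}\Big(\mathbb E\big(d-\beta(A-\beta s)\big)^2+\beta^2sd\Big). \tag{12}
$$
It suffices to prove that $\mathbb E(A-\beta s)^2=o(sd)$. Indeed, then $\beta^2\,\mathbb E(A-\beta s)^2=o(dQ)$, and the right side of (12) is $(1+o(1))\,d/Q$.

**A good event for the vocabulary.** Let $w_j=\exp(\beta g_j-\beta^2/2)$. Call $j$ *heavy* if $g_j>(1+\epsilon/4)\beta$, and *light* otherwise. A light trigram has $w_j\le M^{1-\epsilon/2}$. Under the Gaussian law reweighted by $w_j$, the variable $g_j-\beta$ is standard normal. Hence
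$$
\mathbb E\big[w_j(1+|g_j-\beta|);\ j\text{ heavy}\big]\le M^{-\Omega(1)},\qquad
\mathbb E\big[w_j^2(1+(g_j-\beta)^2);\ j\text{ light}\big]\le2M^{1-\epsilon/2}.
$$
Use the first bound for the heavy terms, and the second to bound the variance of the light terms. It follows that each of
$$
\frac1m\sum_jw_j-1,\qquad\frac1m\sum_jw_j(g_j-\beta),\qquad\frac1m\sum_{j\text{ heavy}}w_j
$$
has expected absolute value at most $M^{-\Omega(1)}$. The same is true of $\frac1m\sum_jg_j$. By Markov's inequality and a union bound, there is an event $\mathcal G$ of probability at least $1-M^{-\Omega(1)}$ on which these four quantities are at most $M^{-\Omega(1)}$ in absolute value and $\max_j|g_j|\le2\sqrt{\log m}$.

**Concentration of $A$.** Condition on values of the $g_j$ in $\mathcal G$. The variables $g_{J_i}$ are then independent and bounded by $2\sqrt{\log m}$, with means $\alpha_i\beta\pm M^{-\Omega(1)}$. At any position, a fixed set of at most $k$ trigrams has probability at most
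$$
M^{-\Omega(1)}+\frac{2kM^{1-\epsilon/2}}m+\frac km\le M^{-\Omega(1)}.
$$
The number of repeats $k-|\mathcal F|$ thus has mean at most $kM^{-\Omega(1)}$ and second moment at most $k^2M^{-\Omega(1)}$. Writing $A$ as the sum over all positions minus the sum over repeats gives
$$
\mathbb E\big[(A-\beta s)^2;\ \mathcal G\big]\le O(k\log m)+k^2M^{-\Omega(1)}.
$$
Off $\mathcal G$, use $|A-\beta s|\le k(\beta+\max_j|g_j|)$. By Cauchy–Schwarz this contributes at most $k^2M^{-\Omega(1)}$. The total is $o(kd)=o(sd)$, as required.

**Keeping the repeats.** Suppose that $\log d=o(\log m)$. Then $d$ and $k$ are $M^{o(1)}$, so the query contains a repeat with probability at most $M^{-\Omega(1)}$. Without a repeat, the two estimators agree. The error of the estimator that sums over all positions has fourth moment at most $M^{o(1)}$, since $\mathbb E\max_j\|t_j\|^4=O((d+\log m)^2)$. By Cauchy–Schwarz, repeats add at most $M^{-\Omega(1)}$ to its mean squared error. This is negligible compared with $d/Q\ge M^{-o(1)}$. ∎
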